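# LEARNING HESSIAN EIGENVALUES AT SINGLE-SAMPLE COST: INCREMENTAL RANDOMIZED SR1 FOR SELF-CONCORDANT FINITE SUMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quasi-Newton and Krylov methods profit from a decaying Hessian spectrum, but on an average of $n$ functions they spend a pass over the data on each large eigenvalue. We show that polylogarithmically many queries to single components are enough. Let the components be convex, and let their average be smooth and either self-concordant or quasi-self-concordant. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its Hessian eigenvalues at a minimizer within distance $D$ of the starting point. An incremental randomized SR1 method finds an $\varepsilon$-minimizer with high probability using
$$\tilde{\mathcal O}\Big(n+\min_r\big\{r+n\sqrt{\lambda_{r+1}D^2/\varepsilon}\big\}\Big)$$
component gradients and Hessian–vector products, plus a term that depends on the self-concordance constants. That term is polylogarithmic in $1/\varepsilon$ and vanishes for quadratics. For every spectrum, we prove that the displayed bound is optimal up to logarithms among all randomized algorithms, already on quadratics. For Hessian trace at most $T$ in dimension $d$, it becomes $n+\min\{d,n^{2/3}(TD^2/\varepsilon)^{1/3}\}$. Methods confined to the span of their past oracle answers must pay $nr$ in place of $r$. All bounds count oracle queries, not arithmetic operations.

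## 1 INTRODUCTION

We study quasi-Newton methods for the convex finite-sum problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

Our starting point is the paper *Implicit Bias of Hessian Approximation in Regularized Randomized SR1 Method*, cited as [IB]. It shows that the symmetric rank-one (SR1) update with random directions removes large eigenvalues first: after $k$ products with a matrix $A\succeq0$, the error has operator norm $\tilde{\mathcal O}(\operatorname{tr}(A)/k)$. From this it derives a rate of $\tilde{\mathcal O}(d_{\rm eff}^2/k^2)$ for self-concordant functions, where $d_{\rm eff}$ is the effective dimension of the Hessian. Its main application is empirical risk minimization, and it leaves faster spectral decay for future work.

For problem (1), each of those $k$ products is a full pass over the data. The same holds for conjugate gradients, for Nyström preconditioning of the full Hessian, and for incremental quasi-Newton methods that update every component in turn. Removing $r$ eigenvalues then costs $nr$ component queries. Variance-reduced methods work with one component at a time, but their standard guarantees ignore spectral decay. This raises the question: *must the cost of learning curvature be multiplied by the sample size?*

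We show that the two costs add. The method keeps one SR1 matrix per component and updates a component only when it has curvature that the *sum* of these matrices fails to cover. The sum may remain a poor approximation of the Hessian. However, it dominates each component's share of the Hessian, which is all that a variance-reduced linear solver needs.

Our results are an upper bound for every spectrum (Theorem 2), a matching lower bound for randomized algorithms (Theorem 3), and a larger lower bound for span methods (Theorem 4). The last result shows that random probing directions, as used in [IB], can be polynomially better than secant or Krylov directions. The table gives three cases for convex quadratic components and small $\varepsilon$, ignoring logarithms. Non-quadratic objectives incur the additive term in Theorem 2.

| Hessian of $f$ | Span methods need | Optimal number of queries |
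|---|---|---|
| trace at most $T$, large $d$ | $n\,(TD^2/\varepsilon)^{1/3}$ | $n+n^{2/3}(TD^2/\varepsilon)^{1/3}$ |
| $\lambda_j\le Lj^{-\alpha}$, large $d$ | $n\,(LD^2/\varepsilon)^{1/(2+\alpha)}$ | $n+(n^2LD^2/\varepsilon)^{1/(2+\alpha)}$ |
| $\lambda_j\le L$, $\ \varepsilon\ll LD^2/d^2$ | $nd$ | $n+d$ |

**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 treats Hessian approximation, and Section 5 turns it into an optimization method. Section 6 gives the lower bounds and Section 7 concludes. Complete proofs are in the Appendix.

## 2 RELATED WORK

**Spectrum-dependent rates.** On $\mu$-strongly convex quadratics, $\tilde{\mathcal O}(\min_r\{r+\sqrt{\lambda_{r+1}/\mu}\})$ full gradients suffice (Axelsson & Lindskog, 1986; Liu et al., 2023). Liu et al. also obtain $\tilde{\mathcal O}(n+n^{5/6}\varepsilon^{-1/3})$ data accesses for linear models with normalized data. These are the closest precedents for Theorem 2. Our contribution is the dependence on $n$, for components of arbitrary rank.

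**Variance reduction and preconditioning.** For $L_{\max}$-smooth components, accelerated variance reduction needs $\tilde{\mathcal O}(n+\sqrt{nL_{\max}D^2/\varepsilon})$ gradients (Lin et al., 2015; Allen-Zhu, 2017). This is optimal when the spectrum is otherwise unrestricted (Woodworth & Srebro, 2016). Gonen et al. (2016) precondition SVRG (Johnson & Zhang, 2013) with a sketch built from full passes. Frangella et al. (2024) sketch a subsampled Hessian, at a cost of rank times batch size. Subsampled Newton methods (Xu et al., 2016) use $\tilde{\mathcal O}(d)$ component Hessians, which amounts to $\tilde{\mathcal O}(d^2)$ products for general components.

**Quasi-Newton methods.** Separate matrices for separate components go back to Griewank & Toint (1982). Incremental versions have local superlinear guarantees (Mokhtari et al., 2018; Liu et al., 2024). With rank-one updates, the matrix error bound of Liu et al. contracts by about $1-1/d$ per pass. With full gradients, Mokhtari & Patitucci (2026) obtain the global rate $\mathcal O(\min\{k^{-2},dk^{-3}\})$ under a Lipschitz Hessian.

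**Borrowed techniques.** Our determinant count resembles the analysis of online row sampling (Cohen et al., 2016). The probing step is the randomized power method (Kuczyński & Woźniakowski, 1992). Decreasing regularization is used in [IB] and by Marteau-Ferey et al. (2019). Theorem 3 uses the Wishart conditioning idea of Braverman et al. (2020). Theorem 4 assigns the links of a chain to random components, as in Arjevani & Shamir (2017). Hannah et al. (2018) showed that leaving a span model can save a logarithmic factor for finite sums.

## 3 PRELIMINARIES

### 3.1 NOTATION AND PROBLEM SETUP

The eigenvalues of $A\succeq 0$ are $\lambda_1(A)\ge\dots\ge\lambda_d(A)$, and $\lambda_{d+1}(A)=0$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_A^2=v^\top Av$, and $\|v\|_x^2=v^\top\nabla^2f(x)v$.

Each $f_i$ is convex and $C^2$, and $f$ is $C^3$. A **query** $(i,x,v)$ returns $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)v$. The remaining assumptions concern only the average.

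**Assumption 1** (Initial distance). *The function $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le D$.*

**Assumption 2** (Smoothness). *For all $x$, $\nabla^2f(x)\preceq LI$ and $\operatorname{tr}\nabla^2f(x)\le T$, where $L\le T$.*

One can always take $T=dL$. In Theorem 2, $T$ appears only inside logarithms.

**Assumption 3** (Self-concordance). *There are $M,R\ge0$ such that for all $x,u,v$,*
$$|\nabla^3f(x)[u,v,v]|\le2\|u\|_x\|v\|_x\big(M\|v\|_x+R\|v\|\big).\tag{2}$$

For $C^3$ functions, the self-concordance assumption of [IB] gives (2) with $R=0$. Quasi-self-concordance (Bach, 2010) means $|\nabla^3f(x)[w,u,u]|\le2R\|w\|\|u\|_x^2$. It implies $|\nabla^3f(x)[w,u,v]|\le2R\|w\|\|u\|_x\|v\|_x$, and taking $w=v$ gives (2) with $M=0$.

Let $f^*=f(x^*)$ and $\lambda_j^*=\lambda_j(\nabla^2f(x^*))$. For a sequence $\Lambda_1\ge\dots\ge\Lambda_d\ge\Lambda_{d+1}=0$, define
$$K_n(\Lambda,\varepsilon)=\min_{0\le r\le d}\Big\{r+n\sqrt{\Lambda_{r+1}D^2/\varepsilon}\Big\}.\tag{3}$$

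### 3.2 METHODOLOGY

**SR1 update.** For $0\preceq B\preceq C$ and $s^\top(C-B)s>0$, let
$$\mathbf{SR1}(C,B,s)=B+\frac{(C-B)ss^\top(C-B)}{s^\top(C-B)s}.$$
The new matrix lies between $B$ and $C$ (Lemma 1). Hence approximations of different components can be added without overestimating the Hessian.

**Regularization.** We minimize $f_\mu(x)=f(x)+\frac\mu2\|x-x_0\|^2$ for decreasing $\mu$. The metric is a Hessian damped by a larger parameter $\lambda\ge\mu$. Eigenvalues above $\lambda$ are learned by SR1, and those between $\mu$ and $\lambda$ are handled by momentum.

## 4 SPECTRAL ANALYSIS FOR INCREMENTAL SR1

### 4.1 MOTIVATION AND MAIN RESULT

Let $A=\frac1n\sum_iA_i$ with $A_i\succeq0$, and suppose $A$ has $r$ eigenvalues above $\lambda$. Two extreme cases suggest what to aim for.

- If the $A_i$ have orthogonal ranges, the $r$ large eigenvalues are divided among them. Learning each component separately takes about $n+r$ products in total.
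- If all $A_i$ are equal, learning each of them takes $nr$ products. But after learning only the first share $A_1/n$, we already have a matrix that covers every other share.

In the second case the learned matrix underestimates $A$ by a factor of $n$. This does no harm to a stochastic solver, which takes $n$ steps per pass. We therefore look for $P\preceq A+\lambda I$ that dominates each $A_i/n$ up to a constant.

---
**Algorithm 1** Incremental Randomized SR1 Update

1. **Requires:** products with $A_1,\dots,A_n\succeq0$; $\ \lambda>0$; $\ T\ge\operatorname{tr}A$; $\ p\in(0,1)$.
2. Set $P=\lambda I$, $\ Z=3(n+T/\lambda)/p$, $\ q=\lceil2\log_2Z\rceil$.
3. **For** $i=1,\dots,n$, set $B_i=0$ and repeat:
   - Let $E=A_i/n-B_i$. Draw $g\sim\mathcal N(0,I)$ and set $s=(P^{-1}E)^qP^{-1/2}g$.
   - *Test:* if $s^\top Es\le3s^\top Ps$, move to the next $i$.
   - Otherwise set $B_i=\mathbf{SR1}(A_i/n,B_i,s)$ and $P=\lambda I+\sum_{j\le i}B_j$.
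4. **Return** $P$.
---

**Theorem 1.** *Let $r$ be any index with $\lambda_{r+1}(A)\le\lambda$. Algorithm 1 makes $m\le r\log_2(1+\|A\|/\lambda)$ updates and at most $(q+1)(n+m)$ products with single matrices $A_i$. Its output satisfies $\lambda I\preceq P\preceq A+\lambda I$. With probability at least $1-p$,*
$$A_i\preceq7nP\qquad\text{for all }i.\tag{4}$$

**Corollary 1.** *Let $G=A+\lambda I$ and suppose (4) holds. For any $b$ and any $\xi,p'\in(0,1)$, a further $129n\lceil\log_2(1/(\xi^2p'))\rceil$ products yield a vector $u$ such that, with probability at least $1-p'$,*
$$\|u-G^{-1}b\|_G\le\xi\|G^{-1}b\|_G.$$

In particular, a damped Newton system of any convex finite sum can be solved with $\tilde{\mathcal O}(n+d)$ queries. The conditioning enters only through logarithms.

### 4.2 PROOF SKETCH OF THEOREM 1

An update is made only when the error of one component is large relative to the shared matrix $P$. Each update therefore multiplies $\det P$ by at least $4$, whichever component it comes from.

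On the other hand, $P-\lambda I$ has rank at most $m$ and lies below $A$. Apart from its first $r$ eigenvalues, each eigenvalue contributes a factor of at most $2$ to $\det(P/\lambda)$. Comparing the two estimates bounds $m$.

When the algorithm leaves a component, the power method certifies that its error is at most $6P$. Since $P$ only grows, that component never needs another visit. The details are in Appendix B.

## 5 A REGULARIZED INCREMENTAL SR1 METHOD

### 5.1 THE FRAMEWORK

---
**Algorithm 2** Regularized Incremental SR1 Method

1. **Requires:** $x_0,\varepsilon,p$ and the constants $D,L,T,M,R$.
2. Set $w=x_0$, $\ \ell=\ln(3LD^2/\varepsilon)$, $\ k_0=1+100RD\sqrt\ell$.
3. **For** $\mu=L,L/2,L/4,\dots$, up to and including the first $\mu\le\varepsilon/D^2$:
   - *Phase 1* (if $200MD\sqrt{\mu\ell}>1$). Set $H=2LI$ and $a=\sqrt{\mu/(2L)}$.
   - *Phase 2* (otherwise). For $k=k_0,2k_0,4k_0,\dots$, run Algorithm 1 with $A_i=\nabla^2f_i(w)$ and $\lambda=k^2\mu$. Abandon a run if it needs more than $nk$ updates, and keep the first run that finishes. Set $H=2(\nabla^2f(w)+\lambda I)$ and $a=1/(2k)$.
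   - Starting from $x=z=w$, repeat $\lceil5/a\rceil$ times:
$$y=\frac{x+az}{1+a},\quad u\approx H^{-1}\nabla f_\mu(y),\quad x\leftarrow y-u,\quad z\leftarrow(1-a)z+ay-\frac ua.\tag{5}$$
   - Set $w=x$.
4. **Return** $w$.
---

In Phase 1, $u$ is exact. In Phase 2, it comes from Corollary 1 with $\xi=a/18$. The $j$-th call to a randomized subroutine is given failure probability $p/(2j^2)$. The doubling of $k$ balances learning against iterating, so the individual eigenvalues need not be known.

### 5.2 COMPUTATIONAL COMPLEXITY

After $m$ updates, $P=\lambda I+UU^\top$ with $U\in\mathbb R^{d\times m}$. The Woodbury formula applies $P^{-1}$ in $\mathcal O((m+1)(d+m))$ operations. For independent standard Gaussian $g$ and $g'$, the vector $P^{-1}(\sqrt\lambda g+Ug')$ has the same law as $P^{-1/2}g$. The matrix $H$ is never formed. Thus both the storage and the arithmetic per query are $\mathcal O((m+1)(d+m))$.

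### 5.3 CONVERGENCE ANALYSIS

**Theorem 2** (Upper bound). *Let the $f_i$ be convex, let Assumptions 1–3 hold, and let $0<\varepsilon\le LD^2$. With probability at least $1-p$, Algorithm 2 returns $w$ with $f(w)-f^*\le\varepsilon$ after*
$$\mathcal O\Big(\big[\,n+K_n(\lambda^*,\varepsilon)+nD(M\sqrt L+R)\,\big]\ln^3\frac{3nTD^2(1+RD)}{\varepsilon p}\Big)$$
*queries. If every $f_i$ is $L_{\max}$-smooth, each $\lambda_j^*$ may be replaced by $\min\{\lambda_j^*,L_{\max}/n\}$.*

The last sentence recovers the rate of accelerated variance reduction, apart from the additive term. Under a mild extra condition, Hessian–vector products can be avoided.

**Proposition 1.** *If, in addition, every $\nabla^2f_i$ is Lipschitz with a known constant, then Theorem 2 holds in exact real arithmetic for a variant that uses only component gradients.*

Both proofs are in Appendix C.

### 5.4 APPLICATION IN HIGH-DIMENSIONAL SCENARIOS

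Since $\lambda_{r+1}^*\le T/(r+1)$, choosing $r=\min\{d,\lfloor n^{2/3}(TD^2/\varepsilon)^{1/3}\rfloor\}$ in (3) gives
$$K_n(\lambda^*,\varepsilon)\le2\min\big\{d,\;n^{2/3}(TD^2/\varepsilon)^{1/3}\big\}.\tag{6}$$
For comparison, the bound of [IB] amounts to $\tilde{\mathcal O}(nT(M+1)D^2(M+\varepsilon^{-1/2}))$ component queries.

An example with components of high rank is a multinomial model or conditional random field,
$$f_i(x)=\ln\sum_{y\in\mathcal Y}\exp(a_{i,y}^\top x)-a_{i,y_i}^\top x,\qquad\|a_{i,y}\|\le R,$$
where each query requires inference on one example. The second and third derivatives are central moments of $a_{i,y}$. Hence Assumptions 2 and 3 hold with $L=T=R^2$ and $M=0$, and Proposition 1 applies. Under Assumption 1,
$$\tilde{\mathcal O}\Big(n(1+RD)+\min\big\{d,\;n^{2/3}(R^2D^2/\varepsilon)^{1/3}\big\}\Big)$$
component gradients suffice. Up to logarithms, this is at most the variance-reduction bound $n+RD\sqrt{n/\varepsilon}$ whenever $\varepsilon\le1/n$. It becomes polynomially smaller as $\varepsilon$ decreases.

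## 6 LOWER BOUNDS

Let $x_0=0$. Let $\mathcal Q(\Lambda)$ be the class of problems (1) with convex quadratic components, a minimizer of norm at most $D$, and $\lambda_j(\nabla^2f)\le\Lambda_j$ for all $j$. An algorithm *solves a class with $Q$ queries* if, on every member, it makes at most $Q$ queries and returns an $\varepsilon$-minimizer with probability at least $2/3$.

**Theorem 3** (All algorithms). *There is an absolute constant $c>0$ such that for all $n,d,\Lambda$ and $0<\varepsilon<\Lambda_1D^2/2$, every randomized algorithm that solves $\mathcal Q(\Lambda)$ needs*
$$Q\ge c\,\big(n+K_n(\Lambda,\varepsilon)\big).$$

Quadratics satisfy Assumption 3 for all $M$ and $R$. So Theorem 2 is optimal for every spectral bound, up to logarithms and the term $nD(M\sqrt L+R)$.

A **span method** may choose components randomly, but its query points, query directions and output lie in the span of the vectors returned so far. Examples are SVRG, its accelerated variants, Newton–CG, and secant quasi-Newton methods started from scalar matrices.

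**Theorem 4** (Span methods). *Under the same conditions, every span method that solves $\mathcal Q(\Lambda)$ needs*
$$Q\ge c\,nK_1(\Lambda,\varepsilon)=c\min_r\big\{nr+n\sqrt{\Lambda_{r+1}D^2/\varepsilon}\big\}.$$

**Corollary 2** (Bounded trace). *Consider convex quadratic components with $\operatorname{tr}\nabla^2f\le T$ and a minimizer of norm at most $D$, and let $\varepsilon<TD^2/2$.*

1. *The optimal number of queries is $\tilde\Theta\big(n+\min\{d,n^{2/3}(TD^2/\varepsilon)^{1/3}\}\big)$.*
2. *Span methods need $\Omega\big(n\min\{d,(TD^2/\varepsilon)^{1/3}\}\big)$ queries.*

The proofs are in Appendix D.

## 7 DISCUSSION

The preference of randomized SR1 for large eigenvalues has a stronger consequence for finite sums than for a single function. Curvature learned from one component counts against a budget shared by all of them. As a result, $r$ large eigenvalues cost about $r$ queries, whereas span methods need about $r$ passes in the worst case. Up to logarithms, this determines the query complexity for every spectral bound on quadratics, and on self-concordant sums up to an additive term. The optimal dependence on the self-concordance constants is not determined here.

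# Appendix

## A NOTATION AND THEORY STRUCTURE

Lemmas 1 and 2 give Theorem 1. Theorem 2 combines Corollary 1 with Lemmas 3 and 4. Theorem 3 rests on Lemmas 5 and 6.

We use the following standard facts (Muirhead, 1982, Section 3.2; von Rosen, 1988; Davidson & Szarek, 2001). Let $\Gamma\in\mathbb R^{m\times\nu}$ be standard Gaussian with $\nu\ge m$. Then $W=\Gamma\Gamma^\top$ is a *Wishart matrix with $\nu$ degrees of freedom*. Fix a unit vector $v$.

- **(W1)** We have $Wv=\omega v+\sqrt\omega\,\zeta$, where $\omega\sim\chi^2_\nu$ and $\zeta$ is standard Gaussian on $v^\perp$. The matrix $W-Wvv^\top W/\omega$ is Wishart on $v^\perp$ with $\nu-1$ degrees of freedom. This matrix, $\omega$ and $\zeta$ are independent.
- **(W2)** If $\nu=m+4$, then $1/(v^\top W^{-1}v)\sim\chi^2_5$ and $\mathbb E\|W^{-1}v\|^2=(m+3)/12$.
- **(W3)** $\mathbb E\|\Gamma\|\le\sqrt m+\sqrt\nu$.

## B POSTPONED PROOFS IN SECTION 4

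**Lemma 1.** *Apply SR1 updates with target $C\succeq0$ and directions $s_1,\dots,s_j$, starting from $0$. The error $E_j$, that is, $C$ minus the current approximation, satisfies*
$$v^\top E_jv=\min_{w\in\operatorname{span}(s_1,\dots,s_j)}\|v-w\|_C^2.$$
*In particular, $0\preceq E_j\preceq E_{j-1}$.*

*Proof.* Minimizing a scalar quadratic gives
$$\min_t\|v-ts_j\|^2_{E_{j-1}}=v^\top E_{j-1}v-\frac{(v^\top E_{j-1}s_j)^2}{s_j^\top E_{j-1}s_j}=v^\top E_jv.$$
Now use induction. ∎

**Lemma 2.** *Condition on the history before a test in Algorithm 1, and suppose $E\not\preceq6P$. Then $s^\top Es-3s^\top Ps>2$ with probability at least $1-3/Z$.*

*Proof.* Let $X=P^{-1/2}EP^{-1/2}\succeq0$, with eigenvalues $\theta_1\ge\theta_2\ge\cdots$. Then $\theta_1>6$. Also $\operatorname{tr}X\le T/\lambda\le Z/3$, because $E\preceq A$ and $P\succeq\lambda I$.

Write $g$ in an eigenbasis of $X$. For $0\le\theta\le3$ we have $\theta^{2q}(3-\theta)\le3^{2q}\theta$. Since $s=P^{-1/2}X^qg$,
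$$s^\top Es-3s^\top Ps=\sum_j\theta_j^{2q}(\theta_j-3)g_j^2\ge3^{2q}\big(3\cdot4^qg_1^2-g^\top Xg\big).$$

The event $|g_1|<3/(2Z)$ has probability at most $3/(2Z)$. By Markov's inequality, so does the event $g^\top Xg>2Z^2/9$. Outside both events, $4^q\ge Z^4$ shows that the bracket is at least $27Z^2/4-2Z^2/9>2$. ∎

*Proof of Theorem 1.* By Lemma 1, $0\preceq B_i\preceq A_i/n$ at all times. Hence $P$ is nondecreasing and $\lambda I\preceq P\preceq A+\lambda I$.

An update multiplies $\det P$ by
$$1+\frac{s^\top EP^{-1}Es}{s^\top Es}\ge1+\frac{s^\top Es}{s^\top Ps}>4,$$
where the first inequality is Cauchy–Schwarz. After $m$ updates, $P-\lambda I$ has rank at most $m$ and lies below $A$. Therefore
$$4^m\le\det(P/\lambda)\le\prod_{j\le\min\{m,d\}}\Big(1+\frac{\lambda_j(A)}\lambda\Big)\le\Big(1+\frac{\|A\|}\lambda\Big)^r2^m.$$
This gives the bound on $m$. There are $n+m$ tests, and each uses $q+1$ products.

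The product in the last display is also at most $e^{T/\lambda}$, so $m\le T/\lambda$. Hence there are at most $n+T/\lambda=pZ/3$ tests. By Lemma 2 and a union bound, with probability at least $1-p$ the algorithm leaves each component only when $E\preceq6P$. At that moment $A_i/n=B_i+E\preceq7P$, and this persists as $P$ grows. ∎

*Proof of Corollary 1.* We run SVRG in the metric $P$. Let $G_i=A_i+\lambda I$. By (4), $G_i\preceq8nP$, so $G_iP^{-1}G_i\preceq8nG_i$.

An epoch starts at $u_0$ and computes $Gu_0-b$. With $\eta=1/(64n)$, it then takes $N=128n$ steps
$$u_{t+1}=u_t-\eta P^{-1}v_t,\qquad v_t=G_{i_t}(u_t-u_0)+Gu_0-b,$$
where the $i_t$ are independent and uniform. It returns the average of $u_0,\dots,u_{N-1}$ and costs $129n$ products.

Put $e_t=u_t-G^{-1}b$. Then $v_t=G_{i_t}e_t-(G_{i_t}-G)e_0$. Conditionally on the past,
$$\mathbb Ev_t=Ge_t,\qquad\mathbb E\|v_t\|_{P^{-1}}^2\le16n\big(\|e_t\|_G^2+\|e_0\|_G^2\big).$$
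It follows that
$$\mathbb E\|e_{t+1}\|_P^2\le\mathbb E\|e_t\|_P^2-\tfrac74\eta\,\mathbb E\|e_t\|_G^2+\tfrac14\eta\|e_0\|_G^2.$$
Sum over $t$, and use $\eta N=2$ and $P\preceq G$. This gives $\frac1N\sum_{t<N}\mathbb E\|e_t\|_G^2\le\frac37\|e_0\|_G^2$.

By convexity, each epoch at least halves the expected squared error. Start from $0$ and apply Markov's inequality. ∎

## C POSTPONED PROOFS IN SECTION 5

Every $\mu$ used by Algorithm 2 satisfies $\varepsilon/(2D^2)<\mu\le L$. Hence $\ell\ge1$ and $\ln(1+L/\mu)\le\ell$. Write $f_\mu^*=\min f_\mu$, so that
$$f^*\le f_\mu^*\le f^*+\mu D^2/2.\tag{7}$$

### C.1 TWO LEMMAS

**Lemma 3** (Stability of the damped Hessian). *Suppose $200MD\sqrt{\mu\ell}\le1$ and $\lambda\ge k_0^2\mu$. Every $x$ with $f_\mu(x)-f_\mu^*\le38\mu D^2$ satisfies*
$$\tfrac1{\sqrt2}\big(\nabla^2f(x^*)+\lambda I\big)\preceq\nabla^2f(x)+\lambda I\preceq\sqrt2\,\big(\nabla^2f(x^*)+\lambda I\big).$$

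*Proof.* By (7), $f(x)-f^*\le39\mu D^2$ and $\|x-x_0\|^2\le77D^2$. So $u=x-x^*$ has norm at most $10D$.

Let $x_t=x^*+tu$ and $h(t)=\|u\|_{x_t}$. Then $h\le10D\sqrt L$, and Taylor's formula gives $\int_0^1(1-t)h(t)^2\,dt\le39\mu D^2$. Split $[0,1]$ at $1-\sqrt{\mu/L}$ and apply Cauchy–Schwarz on the first part:
$$\int_0^1h(t)\,dt\le\sqrt{39\mu D^2\cdot\tfrac12\ln(L/\mu)}+10D\sqrt\mu\le15D\sqrt{\mu\ell}.$$

Fix $v\neq0$. Since $2\sqrt\lambda\|v\|_{x_t}\|v\|\le\|v\|_{x_t}^2+\lambda\|v\|^2$, inequality (2) gives
$$\Big|\frac d{dt}\ln\big(\|v\|_{x_t}^2+\lambda\|v\|^2\big)\Big|\le\Big(2M+\frac R{\sqrt\lambda}\Big)h(t).$$
The integral of the right side is at most $0.15+0.15<\ln\sqrt2$. ∎

The next lemma is the usual analysis of accelerated gradient descent (Nesterov, 2018), with inexact solves and with Hessian bounds on a level set only.

**Lemma 4.** *Let $F$ be convex and $C^2$, with an attained minimum $F^*$. Let $H\succ0$, $a\in(0,1]$, $\Delta>0$ and $F(w)-F^*\le\Delta$. Suppose*
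$$a^2H\preceq\nabla^2F\preceq H\quad\text{on}\quad\mathcal S=\{F\le F^*+19\Delta\}.$$
*Run (5) on $F$ from $x=z=w$, where each $u$ has relative error at most $a/18$ in the $H$-norm. After $\lceil5/a\rceil$ steps, $F(x)-F^*\le\Delta/4$.*

*Proof.* Change coordinates so that $H=I$, the minimizer is $0$, and $F^*=0$.

**Step 1: a Lipschitz bound.** Let $y\in\mathcal S$ and $g=\nabla F(y)$. As long as $y-tg$ stays in $\mathcal S$, the derivative of $F(y-tg)$ is at most $-(1-t)\|g\|^2$. So the segment for $t\in[0,1]$ stays in $\mathcal S$, and
$$0\le F(y-g)\le F(y)-\tfrac12\|g\|^2.\tag{8}$$
Thus $\sqrt F$ is $2^{-1/2}$-Lipschitz on the convex set $\mathcal S$. Following a segment until it first leaves $\mathcal S$ gives
$$\sqrt{F(x')}\le\sqrt{F(x)}+\|x'-x\|/\sqrt2\tag{9}$$
whenever the right side is less than $\sqrt{19\Delta}$.

**Step 2: the query point lies in $\mathcal S$.** Let $\Phi=F(x)+\frac{a^2}2\|z\|^2$. Strong convexity on $\mathcal S$ gives $\Phi\le2\Delta$ initially. Assume this bound before some step.

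Both $a\|x\|$ and $a\|z\|$ are at most $\sqrt{2\Phi}$, so $\|y-x\|\le2\sqrt{2\Phi}$. By (9), $F(y)\le9\Phi$, so $y\in\mathcal S$. By (8), $g=\nabla F(y)$ satisfies $\|g\|\le3\sqrt{2\Phi}$.

**Step 3: the exact step.** Put $\bar z=(1-a)z+ay$. Then $a\bar z=(1-a)(y-x)+ay$. With $u=g$, inequality (8) shows that the new potential $\Phi'$ satisfies
$$\begin{aligned}\Phi'&\le F(y)-a\,g^\top\bar z+\tfrac{a^2}2\|\bar z\|^2\\&\le(1-a)\Big[F(y)+g^\top(x-y)+\tfrac{a^2}2\|z\|^2\Big]+a\Big[F(y)-g^\top y+\tfrac{a^2}2\|y\|^2\Big]\le(1-a)\Phi.\end{aligned}$$
The last inequality uses convexity for the first bracket and strong convexity on $\mathcal S$ for the second.

**Step 4: the inexact step.** The error moves each of the new $x$ and the new $az$ by $\|u-g\|\le a\|g\|/18\le\frac a4\sqrt\Phi$. The square root of the potential is the Euclidean norm of the pair $(\sqrt{F(x)},\|az\|/\sqrt2)$. By (9), the actual new potential $\Phi^+$ satisfies
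$$\sqrt{\Phi^+}\le\sqrt{\Phi'}+\|u-g\|\le(1-a/4)\sqrt\Phi.$$
This closes the induction. After $\lceil5/a\rceil$ steps, $\Phi\le2e^{-5/2}\Delta\le\Delta/4$. ∎

### C.2 PROOF OF THEOREM 2

Since $\sum_jp/(2j^2)<p$, we may assume that every subroutine call succeeds.

**Correctness.** We claim that each stage starts with $f_\mu(w)\le f^*+2\mu D^2$. This holds in the first stage because $f(x_0)-f^*\le LD^2/2$.

Given the claim for one stage, apply Lemma 4 to $F=f_\mu$ with $\Delta=2\mu D^2$. In Phase 1 its Hessian bounds hold everywhere.

In Phase 2, let $G=\nabla^2f(w)+\lambda I$. Lemma 3, applied at $w$ and at $x\in\mathcal S$, gives $\frac12G\preceq\nabla^2f(x)+\lambda I\preceq2G$. Since $\mu\le\lambda$,
$$a^2H=\frac\mu{2\lambda}G\preceq\frac\mu\lambda\big(\nabla^2f(x)+\lambda I\big)\preceq\nabla^2f_\mu(x)\preceq2G=H.$$

By Lemma 4 and (7), the stage ends with $f_\mu(w)\le f^*+\mu D^2$. As $f_{\mu/2}\le f_\mu$, the claim holds for the next stage. After the last stage, $f(w)-f^*\le\varepsilon$.

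**Cost of Phase 1.** A stage uses $\mathcal O(n\sqrt{L/\mu})$ queries, and $\sqrt{L/\mu}<200MD\sqrt{L\ell}$. Summing the geometric series gives $\mathcal O(nMD\sqrt{L\ell})$.

**Cost of Phase 2.** Fix $r\in\{0,\dots,d\}$, and consider a trial with
$$k\ge\max\Big\{\sqrt{8\lambda_{r+1}^*D^2/\varepsilon},\ 2r\ell/n\Big\}.$$
Then $\lambda=k^2\mu\ge4\lambda_{r+1}^*$. Lemma 3 gives
$$\lambda_{r+1}(\nabla^2f(w))\le\sqrt2\cdot\tfrac54\lambda-\lambda<\lambda.$$
By Theorem 1, the trial makes at most $r\log_2(1+L/\lambda)\le2r\ell\le nk$ updates, so it finishes. Optimizing over $r$, the accepted $k$ satisfies
$$nk=\mathcal O\big(nk_0+\ell\,K_n(\lambda^*,\varepsilon)\big).\tag{10}$$

Let $\mathcal L$ be the logarithm in the statement of Theorem 2. Taking $r=0$ shows that $k=\mathcal O(k_0+\sqrt{LD^2/\varepsilon})$. Hence the number of subroutine calls is $e^{\mathcal O(\mathcal L)}$. So $q$ and the number of epochs per solve are both $\mathcal O(\mathcal L)$.

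In one stage, the doubling trials cost $\mathcal O(nk\mathcal L)$ queries in total. So do the $\mathcal O(k)$ steps of (5). There are $\mathcal O(\ell)$ stages, and (10) gives the stated bound.

Finally, suppose each $f_i$ is $L_{\max}$-smooth. Once $\lambda\ge L_{\max}/n$, we have $E\preceq P$ in every test, so no update occurs. Thus also $nk=\mathcal O(nk_0+\sqrt{nL_{\max}D^2/\varepsilon})$. The minimum of this bound and (10) gives the last assertion. ∎

### C.3 PROOF OF PROPOSITION 1

For any prescribed $\delta>0$, a difference quotient of two gradients approximates $\nabla^2f_i(x)v$ within $\delta\|v\|$. Such products are used only in Algorithm 1 and Corollary 1.

Change the test in Algorithm 1 to $s^\top Es\le3s^\top Ps+\sigma$, with a fresh $\sigma$ uniform on $[1,2]$. By Lemma 2, the proof of Theorem 1 is unchanged. In Corollary 1, normalize $\|b\|=1$ and ask for accuracy $\xi/2$.

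Each subroutine is now a computation whose length is bounded in terms of known parameters. Its inputs satisfy $\|A_i\|\le nL$, its SR1 denominators exceed $1$, and every matrix that it inverts is at least $\lambda I$.

Couple the exact and approximate runs by using the same random numbers. Outside an event of any prescribed small probability, the Gaussian samples are bounded and no test of the exact run is within a fixed margin of equality. The bound and the margin do not depend on the instance.

On this event, induction over the operations shows that for small $\delta$ the two runs take the same branches and differ by $\mathcal O(\delta)$. The constant depends only on known parameters, including $d$. Since $\|G^{-1}b\|_G\ge(L+\lambda)^{-1/2}$, a sufficiently small $\delta$ gives relative accuracy $\xi$. The number of queries grows by a constant factor. ∎

## D POSTPONED PROOFS IN SECTION 6

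### D.1 PROOF OF THEOREM 3

**Lemma 5.** *If $\varepsilon<\Lambda_1D^2/2$, solving $\mathcal Q(\Lambda)$ requires more than $n/4$ queries.*

*Proof.* Let every component be $\frac{\Lambda_1}2x_1^2$. Add $-n\sigma\Lambda_1Dx_1$ to one uniformly random component, where $\sigma$ is a random sign. Every $\varepsilon$-minimizer has $\sigma x_1>0$.

With at most $n/4$ queries, the special component is found with probability at most $1/4$. If it is not found, the answers are independent of $\sigma$. The success probability is therefore at most $5/8<2/3$. ∎

**Lemma 6.** *Let $W$ be an $m\times m$ Wishart matrix with $m+4$ degrees of freedom, and let $e$ be a fixed unit vector. Suppose a deterministic procedure adaptively chooses $k\le m/2$ vectors and observes their products with $W$. If $V$ is their span, then*
$$\mathbb E\max_{x\in V}\big(2e^\top x-x^\top Wx\big)\le2k/m.$$

*Proof.* We may assume the vectors $v_1,\dots,v_k$ are orthonormal. Let $V_j$ be the span of the first $j$, and let $E_j$ be the SR1 error of Lemma 1 for $C=W$.

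The matrix $W-E_j$ is determined by the first $j$ answers. So observing $Wv_{j+1}$ is the same as observing $E_jv_{j+1}$. By (W1) and induction, given the first $j$ answers, $E_j$ is Wishart on $V_j^\perp$ with $m+4-j$ degrees of freedom. Thus
$$E_jv_{j+1}=\omega v_{j+1}+\sqrt\omega\,\zeta,$$
where $\omega\sim\chi^2_{m+4-j}$ and $\zeta$ is an independent standard Gaussian on $V_{j+1}^\perp$. In particular, $\mathbb E[1/\omega]=1/(m+2-j)$.

Let $x_j$ maximize $2e^\top x-x^\top Wx$ on $V_j$, with value $\phi_j$. The residual $\rho_j=e-Wx_j$ is orthogonal to $V_j$ and is determined by the first $j$ answers. Put $\gamma=\rho_j^\top v_{j+1}$.

Let $\tilde v$ be $v_{j+1}$ minus its $W$-orthogonal projection onto $V_j$. By Lemma 1, $W\tilde v=E_jv_{j+1}$ and $\tilde v^\top W\tilde v=\omega$. Hence $x_{j+1}=x_j+(\gamma/\omega)\tilde v$, and
$$\phi_{j+1}=\phi_j+\frac{\gamma^2}\omega,\qquad\rho_{j+1}=\rho_j-\gamma v_{j+1}-\frac\gamma{\sqrt\omega}\,\zeta.$$

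Conditionally on the first $j$ answers,
$$\mathbb E\|\rho_{j+1}\|^2=\|\rho_j\|^2-\gamma^2+\gamma^2\,\frac{m-j-1}{m+2-j}\le\|\rho_j\|^2.$$
Since $\rho_0=e$, we get $\mathbb E\gamma^2\le\mathbb E\|\rho_j\|^2\le1$ at every step. Therefore $\mathbb E\phi_k\le\sum_{j<k}1/(m+2-j)\le2k/m$. ∎

*Proof of Theorem 3.* Let $K=K_n(\Lambda,\varepsilon)$, $C=621\cdot6000$ and $h=\lfloor K/(Cn)\rfloor$. If $h=0$, Lemma 5 suffices. Otherwise put $m=6000h$, so that $621nm\le K$. Taking $r=d$ and then $r=nm-1$ in (3) gives
$$nm\le d,\qquad\Lambda_{nm}D^2/\varepsilon\ge(620m)^2.\tag{11}$$

**Step 1: the instance.** Call a Wishart matrix as in Lemma 6 *good* if
$$\|W\|\le400m,\qquad\|W^{-1}e\|^2\le2m,\qquad e^\top W^{-1}e\ge1/30.$$
By (W2), (W3) and Markov's inequality, each condition fails with probability at most $1/6$. So a matrix is good with probability at least $1/2$.

Draw $W_1,\dots,W_n$ independently, each conditioned on being good. Let $x^1,\dots,x^n\in\mathbb R^m$ be disjoint blocks of coordinates, and define
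$$f_i(x)=n\alpha\Big(\tfrac12(x^i)^\top W_ix^i-\beta e^\top x^i\Big),\qquad\alpha=\frac{\Lambda_{nm}}{400m},\quad\beta^2=\frac{D^2}{2nm}.$$
The Hessian of $f$ has rank $nm$ and norm at most $\Lambda_{nm}$. The minimizer with blocks $\beta W_i^{-1}e$ and zeros elsewhere has norm at most $D$. So $f\in\mathcal Q(\Lambda)$.

Let the algorithm's output have blocks $\beta\xi^i$, and put $\psi_i=2e^\top\xi^i-(\xi^i)^\top W_i\xi^i$. Its error is
$$\frac{\alpha\beta^2}2\sum_{i=1}^n\big(e^\top W_i^{-1}e-\psi_i\big),\tag{12}$$
and every term is nonnegative.

**Step 2: many blocks remain unsolved.** Suppose $Q\le nh/4$. Call $i$ *heavy* if it receives more than $h$ queries. At most $n/4$ indices are heavy. Call $i$ *lucky* if it is not heavy and $\psi_i>1/60$.

Fix $i$, the algorithm's random seed, and all $W_j$ with $j\ne i$. Simulate the algorithm using two products with $W_i$ for each query to $f_i$. Stop if it attempts an $(h+1)$-th such query. If it terminates first, append $\xi^i$ as a final vector. Extend this procedure arbitrarily to answer sequences on which it is undefined.

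This is a deterministic adaptive procedure with at most $2h+1\le3h$ vectors. Lemma 6 and Markov's inequality apply to an unconditioned $W_i$, and conditioning on goodness at most doubles any probability. Hence
$$\Pr(i\text{ is lucky})\le2\cdot60\cdot\frac{6h}m<\frac18.$$

By Markov's inequality again, with probability at least $3/4$ fewer than $n/2$ indices are lucky. At least $n/4$ indices are then neither heavy nor lucky, and each contributes at least $1/60$ to the sum in (12). By (11), the error is at least
$$\frac{\alpha\beta^2n}{480}=\frac{\Lambda_{nm}D^2}{384000\,m^2}>\varepsilon.$$
So the algorithm does not solve $\mathcal Q(\Lambda)$. Therefore $Q>nh/4\ge K/(8C)$. Together with Lemma 5, this proves the theorem. ∎

### D.2 PROOF OF THEOREM 4

Let $m=\lfloor K_1(\Lambda,\varepsilon)/4\rfloor$. If $m=0$, Lemma 5 suffices. Otherwise (3) gives $m\le d$ and $\Lambda_mD^2/\varepsilon\ge9m^2$. Consider
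$$f(x)=\frac{\Lambda_m}8\Big[\Big(\frac D{\sqrt m}-x_1\Big)^2+\sum_{j=2}^m(x_{j-1}-x_j)^2\Big].$$
Its Hessian has rank $m$ and norm at most $\Lambda_m$. Its minimum $0$ is attained at a point of norm $D$. If $x_m=0$, Cauchy–Schwarz gives $f(x)\ge\Lambda_mD^2/(8m^2)>\varepsilon$.

Assign the $j$-th square, multiplied by $n$, to component $\iota_j$, where the $\iota_j$ are independent and uniform. Let epoch $j$ begin when epoch $j-1$ ends, and let it end at the next query to component $\iota_j$.

By induction, during epoch $j$ a span method uses only vectors supported on the first $j-1$ coordinates. Squares with index above $j$ then contribute nothing to the answers. So $\iota_j$ is independent of the history at the start of epoch $j$, and the answers reveal nothing more about it than the failed guesses. Conditionally on that history, epoch $j$ lasts at least $n/2$ queries with probability at least $1/2$.

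Completing all $m$ epochs in fewer than $nm/8$ queries requires fewer than $m/4$ such long epochs. This has probability at most $\Pr(\operatorname{Bin}(m,\frac12)<m/4)\le\frac12$. If some epoch is unfinished, the output has $x_m=0$. Hence $Q\ge nm/8\ge nK_1(\Lambda,\varepsilon)/64$. ∎

### D.3 PROOF OF COROLLARY 2

The upper bound follows from Theorem 2 and (6), with $M=R=0$ and $L=T$, by stopping the algorithm at its query bound.

For the lower bound, Lemma 5 with $\Lambda=(T,0,\dots,0)$ gives $\Omega(n)$. Let $s=\min\{d,\lfloor n^{2/3}(TD^2/\varepsilon)^{1/3}\rfloor\}$. Take $\Lambda_j=T/s$ for $j\le s$ and $\Lambda_j=0$ otherwise. Then $K_n(\Lambda,\varepsilon)=s$.

If $s\ge2n$, then $\Lambda_1D^2/\varepsilon\ge(s/n)^2\ge4$, and Theorem 3 gives $\Omega(s)$. If $s<2n$, the bound $\Omega(n)$ already suffices.

For span methods, take $s=\min\{d,\lfloor(TD^2/\varepsilon)^{1/3}\rfloor\}$ and define $\Lambda$ in the same way. Then $K_1(\Lambda,\varepsilon)=s$ and $\varepsilon<\Lambda_1D^2/2$, so Theorem 4 gives $\Omega(ns)$. ∎

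## E LIMITATIONS

The results concern queries in exact arithmetic. The method stores one vector per update and works with all of them at each query, so it suits problems where component evaluations are expensive. The finite-difference step in Proposition 1 may be extremely small, and we make no claim about numerical stability.

For linear predictors with scalar output, one query already reveals a component Hessian. Theorem 1 adds something only for components of higher rank.

We do not show that the term $nD(M\sqrt L+R)$ or the logarithmic factors are necessary. The proofs require every component to be convex. No experiments are reported.
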